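# Limits of the Coherent Advantage for Pure-State and Unitary Quantum Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Processing copies of a $d$-dimensional mixed state coherently can be far cheaper than measuring them first. We bound this advantage for every task whose target is a pure state or a unitary determined by the input. Any $n$-copy coherent protocol with worst-case infidelity $\varepsilon$ can be replaced by one that measures $O\big(dn\min\{\sqrt n,d\}(1/\delta+\ln n)\big)$ copies and has infidelity at most $100\varepsilon+\delta$. For such tasks, a dimension-independent coherent sample complexity therefore forces an incoherent one of $O(d)$ at fixed error, so the separations known for purity amplification and density matrix exponentiation are the largest of their kind. Distilling Slater determinants attains our bound up to the $\ln n$ term whenever $\varepsilon\ge e^{-\sqrt n/4}$ and $\varepsilon\le\delta$ are small. It gives a pure-output task that takes $d^2$ copies coherently and $\Omega(d^4/\delta)$ copies incoherently. At small fixed error, a unitary task also attains the bound up to the logarithm.

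---

Li, Theil, Harrow, and Chuang [1] compared two ways of producing a quantum output from copies of an unknown state $\rho$ on $\mathbb C^d$. A coherent protocol applies an arbitrary channel. An incoherent protocol measures the copies jointly and keeps only the outcome. For quantum purity amplification (QPA) [2] and density matrix exponentiation (DME) [3], they showed that incoherent protocols need $\Omega(d/\varepsilon)$ copies for small error $\varepsilon$, although the coherent cost does not depend on $d$.

Since tomography of a mixed state takes $\Theta(d^2)$ copies, these separations appear to leave room for improvement. The best general ceiling we know of follows from random purification [4,5] and pure-state estimation [6]: measuring $O(ndr/\delta)$ copies of a rank-$r$ state replaces $n$ coherent copies up to error $\delta$.

For mixed targets this ceiling is reached by simply forwarding the input. Fanizza, Grinko, Scharnhorst, and Spilecki [7] proved that preparing $(\rho^{\mathsf T})^{\otimes n}$ takes $\Omega(ndr/\delta)$ copies, and an incoherent protocol can transpose its output at no cost. In particular, one coherent copy can be worth $\Omega(d^2)$ measured copies.

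QPA and DME, however, turn noisy input into a noiseless object, namely a pure state or a unitary. How large can the coherent advantage be for tasks of this kind?

We show that the rank $r$ in the ceiling is then replaced by $\min\{r,\sqrt n\}$. With no promise on the rank, at small fixed error and up to a factor $\ln n$, the worst-case number of measured copies that replaces $n$ coherent ones is

$$
N\asymp\begin{cases} d\,n^{3/2}, & n\le d^2,\\ d^2\,n, & n\ge d^2.\end{cases} \tag{1}
$$

Thus no such task improves the constant-versus-$d$ separations of Ref. [1]. The ratio $N/n$ can be raised from $d$ to $d^2$, but only when the coherent protocol itself uses about $d^2$ copies. We first give two examples that reach Eq. (1) and then state the general bound. All proofs are in the Supplemental Material (SM).

*Example 1: Slater-determinant distillation.*— Let $\rho=P/s$, where $P$ is an unknown projector of rank $s\le d/2$. An orthonormal basis of its range defines the Slater determinant $|\psi_P\rangle=u_1\wedge\dots\wedge u_s$, unique up to phase. The task is to output $|\psi_P\rangle^{\otimes m}$.

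The case $m=1$ is the anti-symmetrization problem of Bene Watts *et al.* [8], who solve it with $O(s^2)$ copies. They and Brahmachari *et al.* [9] also show that repeated anti-symmetrization extracts the columns of the Young diagram found by Schur sampling. Each column of height $s$ is one exact copy of $\psi_P$. We show that this procedure fails to give $m$ copies with probability at most $4^{m+s-2}e^{-n/2s}$ (Theorem S3.1). Hence $O(s^2+ms+s\ln(1/\varepsilon))$ inputs suffice.

We also determine the optimal incoherent fidelity exactly (Theorem S3.2). Infidelity $\delta\le1/4$ requires

$$
N\ge\frac{ms^2(d-s)}{2\delta}. \tag{2}
$$

The method, a ratio of irrep dimensions, is familiar from coherent-state benchmarks [10] and from lower bounds for projector states [7,11].

The coherent protocol pays $s^2$ once and then $s$ per output, while an incoherent one pays $s^2d$ per output. Taking $s\asymp\min\{\sqrt n,d\}$ and $m\asymp n/s$ gives Eq. (1).

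*Example 2: Reflection about Slater determinants.*— As in DME, the copies may instead program a unitary on a separate data register, which stays coherent. Take the reflection about $|\psi_P\rangle^{\otimes m}$. A coherent protocol distills $O(1/\varepsilon)$ copies of this state and reflects about the symmetric subspace, as in Ref. [12]. Conversely, a classical program for the reflection can be used to sharpen a rough estimate of the state. Equation (2) then applies, and Eq. (1) is reached at small fixed error (Theorem S4.1).

*A ceiling for coherent inference.*— Both kinds of target are isometries.

**Definition 1 (Task with isometric targets).** A $(d,r)$-task consists of a set $\mathcal X$ of states on $\mathbb C^d$ of rank at most $r$, together with an isometry $V_\rho:\mathbb H_{\rm data}\to\mathbb H_{\rm out}$ for each $\rho\in\mathcal X$. The two spaces have arbitrary finite dimensions.

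A *coherent protocol* on $n$ copies is a channel $\mathcal T$, and it implements $\Lambda_\rho=\mathcal T(\rho^{\otimes n}\otimes\cdot)$. An *incoherent protocol* on $N$ copies consists of a measurement $M$ and channels $\mathcal N_z$, and it implements $\Lambda_\rho=\int\operatorname{Tr}[M(dz)\rho^{\otimes N}]\,\mathcal N_z$. In both cases the *risk* is

$$
\sup_{\rho\in\mathcal X}\ \sup_x\ \Big[1-\langle V_\rho x|\,\Lambda_\rho(|x\rangle\langle x|)\,|V_\rho x\rangle\Big]. \tag{3}
$$

Here $x$ ranges over unit vectors of the data register and a reference system, on which all maps act trivially.

Pure-state targets are the case $\dim\mathbb H_{\rm data}=1$. When there is a data register, our incoherent protocols are those called partially coherent in Ref. [1]. We assume no symmetry or continuity of $\rho\mapsto V_\rho$.

**Theorem 1.** *There are universal constants $C,c,\delta_0>0$ such that the following holds for all $d\ge2$, $1\le r\le d$, and $n\ge1$, with $\kappa=\min\{r,\sqrt n\}$.*

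*(a) Suppose a $(d,r)$-task has an $n$-copy coherent protocol of risk at most $\varepsilon$. For every $0<\delta<1$, it has an incoherent protocol of risk at most $100\varepsilon+\delta$ with*

$$
N\le C\,dn\kappa\left(\frac1\delta+\ln n\right). \tag{4}
$$

*If $r\le\sqrt n$, the term $\ln n$ can be omitted.*

*(b) Some $(d,r)$-task with pure-state targets has an $n$-copy coherent protocol of risk at most $e^{-\sqrt n/4}$, while incoherent risk $\delta\le1/4$ requires $N\ge dn\kappa/(384\,\delta)$.*

*(c) If $0<\varepsilon\le1$ and $n\ge(108/\varepsilon)^2$, some $(d,r)$-task with unitary targets has an $n$-copy coherent protocol of risk at most $\varepsilon$, while incoherent risk $\delta\le\delta_0$ requires $N\ge c\,\varepsilon\,dn\kappa/\delta$.*

For $e^{-\sqrt n/4}\le\varepsilon\le1/(800+\ln n)$, parts (a) and (b) match up to constants. Among tasks with $n$-copy coherent risk at most $\varepsilon$, the largest cost of incoherent risk $200\varepsilon$ is then $\Theta(dn\kappa/\varepsilon)$.

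**Corollary 2.** *If a family of tasks with isometric targets has, at every fixed error, coherent sample complexity bounded independently of $d$, then at every fixed error its incoherent sample complexity is $O(d)$.*

The corollary also holds for diamond-norm error, since half the diamond distance lies between the infidelity in Eq. (3) and its square root. More generally, if such a task needs $\Omega(d^2)$ measured copies at a fixed risk $\delta$, then it needs $\Omega((d/\ln d)^{2/3})$ coherent copies at risk $\delta/200$. By part (b), the exponent $2/3$ is optimal.

The simulation behind part (a) replaces each coherent copy by an unbiased matrix estimate, or *snapshot*, of $\rho$ [5,13]. It then evaluates $\mathcal T$ classically on the symmetrized product of the snapshots. Such products are standard in classical shadows [14]. Each snapshot uses only $B\asymp d\sqrt n/\delta$ copies, which can be far too few to learn $\rho$.

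The main new step is a bound on how much snapshot noise any channel can pass to a fixed output vector. Split the spectrum of $\rho$ at a threshold $\tau$. The large eigenvalues give at most $d/\tau$ noise directions. Symmetrization makes the $n$ sites share these directions, so they contribute $d/(\tau B)$ in total. The small eigenvalues contribute $\tau d/B$ at each site. The two contributions balance at $\tau=n^{-1/2}$, which produces the exponent $3/2$. Because the target is an isometry, it can be recovered from such matrix–vector products once one output vector is roughly known. Finding that vector costs the $\ln n$ term.

*Outlook.*— We do not know whether the $\ln n$ term is necessary when $r>\sqrt n$. For unitary targets, parts (a) and (c) differ by a further factor $1/\varepsilon$, so the joint dependence on $n$ and the error is open. Our simulation bounds only the number of copies and need not be computationally efficient. Finally, targets of small rank lie between Eq. (1) and the bound $\Theta(nd^2)$ for general mixed targets, and their rate remains to be found.

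---

# Supplemental Material

Section S1 collects the known results that we use. Section S2 proves Theorem 1(a), and Sections S3 and S4 prove parts (b) and (c).

**Contents**

- S1. Preliminaries
- S2. Simulating coherent protocols
- S3. Slater-determinant distillation
- S4. Unitary targets

## S1. Preliminaries

### A. Estimation

Fidelity always means squared fidelity. We use four known results.

**(F1) Random purification and pure-state estimation** [4; 5, Theorem 1.1; 6]. There is a channel that maps $\rho^{\otimes N}$, for any $\rho$ of rank at most $r$, to a mixture of states $|\Psi\rangle^{\otimes N}$, where each $\Psi\in\mathbb C^d\otimes\mathbb C^r$ purifies $\rho$. The covariant measurement on $|\Psi\rangle^{\otimes N}$ returns a unit vector $\Phi$ with $\mathbb E|\langle\Phi|\Psi\rangle|^2=(N+1)/(N+dr)$.

**(F2) Snapshots** [5, Theorem 1.7, with purifying dimension $d$]. There is a measurement on $B$ copies of an arbitrary $\rho$ that returns a Hermitian matrix $\hat\rho$ with $\mathbb E\hat\rho=\rho$ and

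$$
\mathbb E[\hat\rho\otimes\hat\rho]=\frac{B-1}{B}\rho\otimes\rho+\frac1B(\rho\otimes I+I\otimes\rho)\,\mathrm{SWAP}+\frac d{B^2}\mathrm{SWAP}-L,
$$

where $L$ is a nonnegative combination of operators $X\otimes X$ with $X$ Hermitian. Pairing this with $O\otimes O^\dagger$ gives, for every complex matrix $O$,

$$
\mathbb E|\operatorname{Tr}\hat\rho O|^2\le\Big(1-\frac1B\Big)|\operatorname{Tr}\rho O|^2+\frac{\operatorname{Tr}\rho OO^\dagger+\operatorname{Tr}\rho O^\dagger O}{B}+\frac d{B^2}\operatorname{Tr}OO^\dagger. \tag{S1}
$$

**(F3) Classical shadows** [14, Theorem 1, with Clifford measurements]. Let $Y$ be a finite set of unit vectors in any finite dimension. Measuring $O(\ln(2|Y|/\delta))$ copies of a state $\sigma$ gives all the values $\langle y|\sigma|y\rangle$, $y\in Y$, to within $1/10$, with probability at least $1-\delta$.

**(F4) Tomography** [5, Theorem 1.3]. Measuring $O((sd+\ln(1/\delta))/\gamma)$ copies of a rank-$s$ state gives an estimate of rank at most $s$ whose fidelity is at least $1-\gamma$ with probability at least $1-\delta$.

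### B. Schur–Weyl duality

For a Young diagram $\lambda$ with $\ell(\lambda)\le d$ rows, let $(q_\lambda,\mathbb W^\lambda)$ be the irrep of $U(d)$ with unit highest-weight vector $v_\lambda$. Its dimension is

$$
d_\lambda=\prod_{1\le i<j\le d}\frac{\lambda_i-\lambda_j+j-i}{j-i}. \tag{S2}
$$

The vector $v_\lambda\otimes v_\mu$ generates a copy of $\mathbb W^{\lambda+\mu}$, called the Cartan component.

Let $\Pi_\lambda$ be the isotypic projectors of $(\mathbb C^d)^{\otimes n}$. Measuring them on $\rho^{\otimes n}$ is called Schur sampling. It leaves a state proportional to $q_\lambda(\rho)$, tensored with a maximally mixed multiplicity register.

The outcome $\lambda$ is distributed as the Robinson–Schensted–Knuth shape of a word of $n$ independent letters drawn from the spectrum of $\rho$ (see Ref. [15]). By Greene's theorem [16], $\lambda_1+\dots+\lambda_k$ is the largest size of a union of $k$ weakly increasing subsequences of the word. Likewise, $\ell(\lambda)$ is the length of its longest strictly decreasing subsequence.

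## S2. Simulating Coherent Protocols

### A. Variance of a product of snapshots

Let $\hat\rho_1,\dots,\hat\rho_n$ be independent snapshots, each taken from $B$ copies. Define

$$
\hat\omega=\frac1{n!}\sum_{\pi\in S_n}\hat\rho_{\pi(1)}\otimes\dots\otimes\hat\rho_{\pi(n)},\qquad \Delta=\hat\omega-\rho^{\otimes n}.
$$

Then $\Delta$ is Hermitian and $\mathbb E\Delta=0$.

**Lemma S2.1 (Variance bound).** *Let $n\le d^2$ and $B\ge4d\sqrt n$. Let $O_b$ be finitely many operators on $(\mathbb C^d)^{\otimes n}$ with $\sum_bO_b^\dagger O_b\le I$ or $\sum_bO_bO_b^\dagger\le I$. Then, for every $\rho$,*

$$
\sum_b\mathbb E\,|\operatorname{Tr}\Delta O_b|^2\le\frac{8d\sqrt n}{B}.
$$

*Proof.* Since $|\operatorname{Tr}\Delta O|=|\operatorname{Tr}\Delta O^\dagger|$, it suffices to treat the first hypothesis. Averaging each $O_b$ over conjugation by permutations leaves $\operatorname{Tr}\Delta O_b$ unchanged. It also preserves the hypothesis, by operator convexity of $O\mapsto O^\dagger O$. We may therefore assume that each $O_b$ commutes with all permutations, so that

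$$
\operatorname{Tr}\hat\omega O_b=\operatorname{Tr}[(\hat\rho_1\otimes\dots\otimes\hat\rho_n)O_b].
$$

(I) *One site.* Write $\rho=\sum_jp_j|j\rangle\langle j|$ and $|\Psi\rangle=\sum_j\sqrt{p_j}\,|j\rangle|j\rangle$. Operators $O$ act on the first factor. Put $\tau=n^{-1/2}$ and

$$
\Pi_{>}=I\otimes\sum_{j:\,p_j>\tau}|j\rangle\langle j|.
$$

This projector has rank at most $d\sqrt n$. Inside the span of $\Psi$ and the range of $\Pi_>$, let $\Pi$ project onto the orthogonal complement of $\Psi$. Then $\Pi$ has rank $K\le d\sqrt n$, and $\Pi_>\le|\Psi\rangle\langle\Psi|+\Pi$. Consequently

$$
\begin{aligned}
\operatorname{Tr}\rho OO^\dagger&=\|\Pi_>O^\dagger\Psi\|^2+\sum_{j:\,p_j\le\tau}p_j\|O^\dagger|j\rangle\|^2\\
&\le|\operatorname{Tr}\rho O|^2+\|\Pi O^\dagger\Psi\|^2+\tau\operatorname{Tr}OO^\dagger.
\end{aligned}
$$

Substituting into Eq. (S1) gives

$$
\mathbb E|\operatorname{Tr}\hat\rho O|^2\le\langle\Psi|OGO^\dagger|\Psi\rangle+\operatorname{Tr}(OWO^\dagger), \tag{S3}
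$$

where

$$
G=|\Psi\rangle\langle\Psi|+\frac\Pi B,\qquad W=\frac\rho B+\Big(\frac\tau B+\frac d{B^2}\Big)I.
$$

(II) *Tensor powers.* Both sides of Eq. (S3) are positive semidefinite Hermitian forms in $O$, so the inequality passes to their $n$-th tensor powers. By independence, for every operator $O$ on $n$ copies,

$$
\mathbb E\big|\operatorname{Tr}[(\hat\rho_1\otimes\dots\otimes\hat\rho_n)O]\big|^2\le\sum_{S\subseteq[n]}\operatorname{Tr}\big[E_S\,O\,(W^{\otimes S}\otimes G^{\otimes S^c})\,O^\dagger\big]. \tag{S4}
$$

In the term indexed by $S$, only the sites in $S^c$ carry purifying registers, and $E_S=I_S\otimes|\Psi\rangle\langle\Psi|^{\otimes S^c}$.

(III) *Symmetry.* Let $Q_S$ project onto the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes S^c}$. It commutes with $O_b$ and with $G^{\otimes S^c}$, and $E_SQ_S=E_S$. For $O=O_b$, we may thus replace $G^{\otimes S^c}$ in Eq. (S4) by the positive operator $Q_SG^{\otimes S^c}$.

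The nonzero eigenvalues of $G$ are $1$, once, and $1/B$, with multiplicity $K$. In the occupation-number basis,

$$
\operatorname{Tr}\big(Q_SG^{\otimes S^c}\big)\le\sum_{k_1,\dots,k_K\ge0}B^{-(k_1+\dots+k_K)}=(1-1/B)^{-K}=:g.
$$

Now use $E_S\le I$ and $\sum_bO_b^\dagger O_b\le I$. The term indexed by $S$, summed over $b$, is at most $g(\operatorname{Tr}W)^{|S|}$.

To obtain the variance, subtract $|\operatorname{Tr}\rho^{\otimes n}O_b|^2$ from the term $S=\emptyset$. This replaces $Q_\emptyset G^{\otimes n}$ by $Q_\emptyset G^{\otimes n}-|\Psi\rangle\langle\Psi|^{\otimes n}$, which is positive and has trace at most $g-1$. Hence

$$
\sum_b\mathbb E|\operatorname{Tr}\Delta O_b|^2\le g\,(1+\operatorname{Tr}W)^n-1.
$$

(IV) *Constants.* Let $\theta=d\sqrt n/B\le1/4$. Since $B\ge4$, we have $\ln g\le K/(B-1)\le4\theta/3$. Since $n\le d\sqrt n$,

$$
n\operatorname{Tr}W=\frac nB+\frac{d\sqrt n}B+\frac{nd^2}{B^2}\le2\theta+\theta^2.
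$$

The sum of variances is therefore at most $e^{4\theta}-1\le8\theta$. ∎

**Corollary S2.2 (Noise after a channel).** *Let $n$ and $B$ be as in Lemma S2.1, and put $\eta=8d\sqrt n/B$. For a coherent protocol $\mathcal T$ and unit vectors $x_0\in\mathbb H_{\rm data}$, $y\in\mathbb H_{\rm out}$, define the operator $A(X):\mathbb H_{\rm data}\to\mathbb H_{\rm out}$ by*

$$
A(X)|x\rangle=\mathcal T\big(X\otimes|x\rangle\langle x_0|\big)|y\rangle. \tag{S5}
$$

*Then $\mathbb E\,A(\Delta)^\dagger A(\Delta)\le\eta I$ and $\mathbb E\,A(\Delta)A(\Delta)^\dagger\le\eta I$.*

*Proof.* Let $J:(\mathbb C^d)^{\otimes n}\otimes\mathbb H_{\rm data}\to\mathbb H_{\rm out}\otimes\mathbb H_{\rm env}$ be a Stinespring isometry of $\mathcal T$. Put $J_{v,x}=(\langle v|\otimes I)J(I\otimes|x\rangle)$. Then $\|J_{y,x_0}\|_\infty\le1$ and

$$
\langle v|A(X)|x\rangle=\operatorname{Tr}\big(X\,J_{y,x_0}^\dagger J_{v,x}\big).
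$$

Fix a unit vector $x$ and an orthonormal basis $v_b$ of $\mathbb H_{\rm out}$. Since $\sum_bJ_{v_b,x}^\dagger J_{v_b,x}=I$, the operators $O_b=J_{y,x_0}^\dagger J_{v_b,x}$ satisfy $\sum_bO_b^\dagger O_b\le I$. Lemma S2.1 gives $\mathbb E\|A(\Delta)x\|^2\le\eta$.

Next fix a unit vector $v$ and an orthonormal basis $x_b$ of $\mathbb H_{\rm data}$. Since $\sum_bJ_{v,x_b}J_{v,x_b}^\dagger=\langle v|JJ^\dagger|v\rangle\le I$, the operators $O_b=J_{y,x_0}^\dagger J_{v,x_b}$ satisfy $\sum_bO_bO_b^\dagger\le I$. The lemma gives $\mathbb E\|A(\Delta)^\dagger v\|^2\le\eta$. ∎

### B. Finding one output vector

For an exact protocol, $A(\rho^{\otimes n})=\langle V_\rho x_0|y\rangle\,V_\rho$. We therefore need a vector $y$ that overlaps $V_\rho x_0$. The next lemma shows that there are few candidates, however large the output space is.

**Lemma S2.3 (Covering the pure outputs).** *For every channel $\mathcal R$ on $n$ copies there is a set $Y$ of unit vectors, with $\ln|Y|=O(d\sqrt n\,\ln 2n)$, that has the following property. If a state $\rho$ and a unit vector $\psi$ satisfy $\langle\psi|\mathcal R(\rho^{\otimes n})|\psi\rangle\ge0.99$, then $|\langle y|\psi\rangle|^2\ge0.94$ for some $y\in Y$.*

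*Proof.* Let $\lambda$ be a diagram with $n$ boxes, $\ell$ rows, and column heights $h_1,h_2,\dots$. For an orthonormal frame $u=(u_1,\dots,u_\ell)$ in $\mathbb C^d$, define

$$
|\lambda,u\rangle=\bigotimes_a\,(u_1\wedge\dots\wedge u_{h_a})\in(\mathbb C^d)^{\otimes n}.
$$

Wedge products are normalized so that their squared norm is the Gram determinant. Let $\omega_{\lambda,u}$ be the average of $|\lambda,u\rangle\langle\lambda,u|$ over permutations of the sites.

(I) *Decomposing the input.* For the standard frame, $|\lambda,u\rangle$ is a highest-weight vector of weight $\lambda$. By Schur's lemma for $U(d)\times S_n$, the Haar average of $\omega_{\lambda,u}$ is $\Pi_\lambda/\operatorname{Tr}\Pi_\lambda$.

Multiply this identity on both sides by $(\sqrt\rho)^{\otimes n}$. This operator maps $|\lambda,u\rangle$ either to zero or to a multiple of $|\lambda,u'\rangle$, where $u'$ is the Gram–Schmidt orthonormalization of $\sqrt\rho\,u_1,\dots,\sqrt\rho\,u_\ell$. Hence $\rho^{\otimes n}$ is a mixture of states $\omega_{\lambda,u}$ in which $\lambda$ has the Schur sampling distribution.

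(II) *Few rows suffice.* Any $k$ given positions of the random word are strictly decreasing with probability at most $1/k!$. For $k=\lceil4\sqrt n\rceil$, this gives the standard estimate

$$
\Pr[\ell(\lambda)\ge k]\le\binom nk\frac1{k!}\le\Big(\frac{e^2n}{k^2}\Big)^k<\frac12.
$$

The nonnegative quantity $1-\langle\psi|\mathcal R(\omega_{\lambda,u})|\psi\rangle$ has mean at most $0.01$ under the mixture. It is therefore at most $0.02$ for some $(\lambda,u)$ with $\ell(\lambda)\le4\sqrt n$.

(III) *A net.* By the volume bound, orthonormal $\ell$-frames have a $1/(100n)$-net of size at most $(300n)^{2d\ell}$ in the distance $\max_i\|u_i-u_i'\|$. Changing the $n$ vector entries one at a time and using Hadamard's inequality gives

$$
\big\||\lambda,u\rangle-|\lambda,u'\rangle\big\|\le n\max_i\|u_i-u_i'\|.
$$

Let $Y$ contain a top eigenvector of $\mathcal R(\omega_{\lambda,u'})$ for every $\lambda$ with at most $4\sqrt n$ rows and every net point $u'$. Then $|Y|\le(n+1)^{4\sqrt n}(300n)^{8d\sqrt n}$.

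By (II), one of these states $\sigma=\mathcal R(\omega_{\lambda,u'})$ satisfies $\langle\psi|\sigma|\psi\rangle\ge0.97$. Its top eigenvector $y$ obeys $\sigma\le|y\rangle\langle y|+0.03\,I$, so $|\langle y|\psi\rangle|^2\ge0.94$. ∎

**Corollary S2.4 (Rough estimate).** *Suppose $\mathcal R$ is known and $\langle\psi|\mathcal R(\rho^{\otimes n})|\psi\rangle\ge0.99$. A measurement on $O(dn^{3/2}\ln2n+n\ln(1/\delta))$ copies of $\rho$ returns a unit vector $y$ with $|\langle y|\psi\rangle|^2\ge1/2$, with probability at least $1-\delta/2$.*

*Proof.* Apply $\mathcal R$ to blocks of $n$ copies, and use (F3) on the outputs with the set $Y$ of Lemma S2.3. The state $\mathcal R(\rho^{\otimes n})$ is within trace distance $0.1$ of $|\psi\rangle\langle\psi|$. With probability at least $1-\delta/2$, every estimate is therefore within $0.2$ of $|\langle y|\psi\rangle|^2$. The vector with the largest estimate then has squared overlap at least $0.94-0.4>1/2$. ∎

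### C. Rounding to a channel

**Lemma S2.5 (Polar rounding).** *Let $V$ be an isometry and $\hat A=aV+E$, where $a$ is a nonzero scalar. Let $F$ be the partial isometry in the polar decomposition of $\hat A$, with $\ker F=\ker\hat A$. For a fixed output state $\sigma_0$, define the channel*

$$
\mathcal N_{\hat A}(\sigma)=F\sigma F^\dagger+\operatorname{Tr}[(I-F^\dagger F)\sigma]\,\sigma_0.
$$

*Then, for every unit vector $x$ of the data and reference systems,*

$$
1-\langle Vx|\mathcal N_{\hat A}(|x\rangle\langle x|)|Vx\rangle\le\frac2{|a|^2}\big(\|Ex\|^2+\|E^\dagger Vx\|^2\big).
$$

*Proof.* Absorb the phase of $a$ into $V$, so that $a>0$. Set

$$
H=\begin{pmatrix}0&\hat A\\ \hat A^\dagger&0\end{pmatrix},\qquad w=\begin{pmatrix}Vx\\x\end{pmatrix}.
$$

With the convention $\operatorname{sgn}0=0$, we have

$$
\operatorname{sgn}H=\begin{pmatrix}0&F\\F^\dagger&0\end{pmatrix},\qquad (H-a)w=\begin{pmatrix}Ex\\E^\dagger Vx\end{pmatrix}.
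$$

The infidelity is at most

$$
1-|\langle Vx|Fx\rangle|^2\le2-2\operatorname{Re}\langle Vx|Fx\rangle=\langle w|(I-\operatorname{sgn}H)|w\rangle.
$$

For every real $t$, we have $1-\operatorname{sgn}t\le2(t-a)^2/a^2$. The last expression is thus at most $2\|(H-a)w\|^2/a^2$. ∎

### D. Proof of Theorem 1(a)

We may assume $\varepsilon\le1/100$, since every risk is at most $1$. Fix $\rho\in\mathcal X$ and a test vector $x$, and write $V=V_\rho$. The protocols below depend on neither $\rho$ nor $x$.

*The case $r\le\sqrt n$.* This is the known purification argument. Apply (F1), let $\rho_\Phi$ be the marginal of $\Phi$ on $\mathbb C^d$, and run $\mathcal T(\rho_\Phi^{\otimes n}\otimes\cdot)$.

The infidelity on $x$ has the form $\|Z\Phi^{\otimes n}\|^2$ for a contraction $Z$ with $\|Z\Psi^{\otimes n}\|^2\le\varepsilon$. The component of $\Phi^{\otimes n}$ orthogonal to $\Psi^{\otimes n}$ has squared norm at most $n(1-|\langle\Phi|\Psi\rangle|^2)$. The expected infidelity is therefore at most $2\varepsilon+2ndr/N$, and $N=\lceil2ndr/\delta\rceil$ suffices.

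*The case $r>\sqrt n$.* Here $n<d^2$. Fix any unit vector $x_0\in\mathbb H_{\rm data}$ and proceed in three steps.

1. Obtain $y$ from Corollary S2.4, applied to $\mathcal R=\mathcal T(\cdot\otimes|x_0\rangle\langle x_0|)$ and $\psi=Vx_0$.
2. From fresh copies, take $n$ snapshots with $B=\lceil128\,d\sqrt n/\delta\rceil$. Compute $\hat A=A(\hat\omega)$ from Eq. (S5).
3. Apply $\mathcal N_{\hat A}$ to the data register.

Steps 1 and 2 do not touch the data register and pass on only classical information. The protocol is thus incoherent, and it uses $O(dn^{3/2}(1/\delta+\ln n))$ copies.

Condition on an outcome $y$ for which $a=\langle Vx_0|y\rangle$ satisfies $|a|^2\ge1/2$. The Fuchs–van de Graaf inequality gives $\|\Lambda_\rho-V(\cdot)V^\dagger\|_\diamond\le2\sqrt\varepsilon$ for the coherent protocol. Evaluating this difference on operators $|x'\rangle\langle x_0|$ shows that

$$
\|A(\rho^{\otimes n})-aV\|_\infty\le2\sqrt\varepsilon.
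$$

The error $E=\hat A-aV$ is the sum of this fixed operator and the centered operator $A(\Delta)$. By Corollary S2.2, with $\eta\le\delta/16$,

$$
\mathbb E\,E^\dagger E\le(4\varepsilon+\delta/16)I,\qquad\mathbb E\,EE^\dagger\le(4\varepsilon+\delta/16)I.
$$

Lemma S2.5 now bounds the conditional expected infidelity by $8(4\varepsilon+\delta/16)=32\varepsilon+\delta/2$. Step 1 fails with probability at most $\delta/2$. Since the infidelity on $x$ is affine in the implemented channel, the risk is at most $32\varepsilon+\delta$. ∎

## S3. Slater-Determinant Distillation

Let $1\le s\le d/2$, let $P_0$ project onto the first $s$ coordinates, and write $P=UP_0U^\dagger$. Schur sampling on copies of $P/s$ returns a diagram $\lambda$ with at most $s$ rows, whose distribution does not depend on $P$.

The operator $q_\lambda(P_0)$ projects onto the irrep of $U(s)$ generated by $v_\lambda$. By Schur's lemma, the conditional state on $\mathbb W^\lambda$ is therefore

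$$
\int_{U(s)}q_\lambda(Uh)\,|v_\lambda\rangle\langle v_\lambda|\,q_\lambda(Uh)^\dagger\,dh. \tag{S6}
$$

Let $\mu$ be the rectangular diagram with $s$ rows of length $m$. Realize $\mathbb W^\mu$ inside the output space $(\wedge^s\mathbb C^d)^{\otimes m}$ by taking $v_\mu=\psi_{P_0}^{\otimes m}$. Up to a phase, the target is then

$$
\psi_P^{\otimes m}=q_\mu(Uh)\,v_\mu\qquad\text{for every }h\in U(s). \tag{S7}
$$

### A. Coherent protocol

We describe the column extraction of Refs. [8,9] through the Cartan component, a tool also used for cloning in Ref. [17]. The tail estimate adapts the path-counting bound of last-passage percolation.

**Theorem S3.1 (Coherent risk).** *From $n$ copies of $P/s$, a coherent protocol outputs exactly $\psi_P^{\otimes m}$, except with probability at most $4^{m+s-2}e^{-n/2s}$.*

*Proof.* Measure $\lambda$. If $\lambda_s\ge m$, then $\lambda-\mu$ is a diagram. Apply the isometric intertwiner $\mathbb W^\lambda\to\mathbb W^{\lambda-\mu}\otimes\mathbb W^\mu$ that sends $v_\lambda$ to $v_{\lambda-\mu}\otimes v_\mu$, and discard the first factor. By Eqs. (S6) and (S7), the output is the target.

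It remains to bound $\Pr[\lambda_s<m]$ for the shape of a uniform word $w\in[s]^n$. If $\lambda_s<m$, Greene's theorem lets us delete at most $m-1$ letters so that the rest is a union of $s-1$ weakly increasing subsequences. The rest then has no subsequence $s,s-1,\dots,1$.

Searching greedily for this subsequence cuts the remaining word into consecutive, possibly empty, intervals $I_s,\dots,I_1$ such that $I_a$ does not contain the letter $a$. Now restore the deleted letters. We obtain a partition of $w$ into intervals, and integers $c_a\ge0$ with $\sum_ac_a=m-1$, such that $I_a$ contains the letter $a$ at most $c_a$ times.

It follows that $w$ does not contain the subsequence

$$
s^{c_s+1}\,(s-1)^{c_{s-1}+1}\cdots1^{c_1+1}.
$$

Indeed, by downward induction on $a$, the last $a$ of such a subsequence would lie to the right of $I_s\cup\dots\cup I_a$. This is impossible for $a=1$.

There are $\binom{m+s-2}{s-1}\le2^{m+s-2}$ such patterns, each of length $m+s-1$. A greedy search for a fixed pattern advances with probability $1/s$ at each letter. It therefore fails with probability

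$$
\Pr[\mathrm{Bin}(n,1/s)\le m+s-2]\le2^{m+s-2}\Big(1-\frac1{2s}\Big)^n,
$$

by Markov's inequality applied to $2^{-\mathrm{Bin}(n,1/s)}$. A union bound completes the proof. ∎

### B. Incoherent benchmark

**Theorem S3.2 (Optimal incoherent fidelity).** *The optimal worst-case fidelity of an incoherent protocol on $N$ copies is*

$$
\mathbb E_\lambda\frac{d_\lambda}{d_{\lambda+\mu}}=\mathbb E_\lambda\prod_{i=1}^s\prod_{j=s+1}^d\Big(1+\frac m{\lambda_i+j-i}\Big)^{-1}, \tag{S8}
$$

*where $\lambda$ is obtained by Schur sampling $(P/s)^{\otimes N}$. In particular, risk $\delta\le1/4$ requires $N\ge\Gamma/(2\delta)$, where $\Gamma=ms^2(d-s)$.*

*Proof.* Consider a protocol that prepares $\sigma_z$ on outcome $z$. The input is block diagonal in $\lambda$ and maximally mixed on the multiplicity registers, so the measurement induces a POVM $M^\lambda$ on each $\mathbb W^\lambda$.

Average over Haar-random $U$. The orbit of $v_\lambda\otimes v_\mu$ averages to $\Pi_{\rm C}/d_{\lambda+\mu}$, where $\Pi_{\rm C}$ projects onto the Cartan component. By Eqs. (S6) and (S7), the average fidelity given $\lambda$ is

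$$
\frac1{d_{\lambda+\mu}}\int\operatorname{Tr}\big[(M^\lambda(dz)\otimes\sigma_z)\,\Pi_{\rm C}\big]\le\frac{d_\lambda}{d_{\lambda+\mu}}.
$$

For the reverse inequality, measure $\{d_\lambda\,q_\lambda(U')|v_\lambda\rangle\langle v_\lambda|q_\lambda(U')^\dagger\,dU'\}$ and prepare $q_\mu(U')v_\mu$. For every $P$, the fidelity given $\lambda$ is

$$
d_\lambda\int|\langle v_{\lambda+\mu}|q_{\lambda+\mu}(U')|v_{\lambda+\mu}\rangle|^2\,dU'=\frac{d_\lambda}{d_{\lambda+\mu}}.
$$

The product formula follows from Eq. (S2).

The $s(d-s)$ numbers $\lambda_i+j-i$ in Eq. (S8) have mean $N/s+d/2$. The inequality between the arithmetic and harmonic means gives

$$
\frac{d_{\lambda+\mu}}{d_\lambda}\ge1+\sum_{i\le s<j}\frac m{\lambda_i+j-i}\ge1+\frac{\Gamma}{N+sd/2}.
$$

Since $sd/2\le\Gamma$, the risk is at least $\Gamma/(N+2\Gamma)$. For $\delta\le1/4$, this forces $N\ge\Gamma/\delta-2\Gamma\ge\Gamma/(2\delta)$. ∎

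### C. Proof of Theorem 1(b)

Choose

$$
s=\max\{1,\lfloor\kappa/4\rfloor\},\qquad m_0=\Big\lceil\frac n{12s}\Big\rceil. \tag{S9}
$$

Then $\kappa/8\le s\le\min\{r,\sqrt n,d/2\}$ and $s(s-1)\le n/12$. In particular, $m_0+s-2\le n/(6s)$.

Take $m=m_0$. Theorem S3.1 bounds the coherent risk by

$$
\exp\Big[\Big(\frac{\ln4}6-\frac12\Big)\frac ns\Big]\le e^{-n/4s}\le e^{-\sqrt n/4}.
$$

Moreover, $\Gamma\ge nsd/24\ge dn\kappa/192$. Theorem S3.2 therefore gives $N\ge dn\kappa/(384\,\delta)$. ∎

## S4. Unitary Targets

Keep $1\le s\le d/2$ and $\Gamma=ms^2(d-s)$. Let $\phi=\psi_P^{\otimes m}$, and take as target the reflection $R=I-2|\phi\rangle\langle\phi|$ on $\mathbb H_{\rm data}=(\wedge^s\mathbb C^d)^{\otimes m}$.

**Theorem S4.1 (Classically programmed reflections).** *There is a universal $\delta_0>0$ such that an incoherent protocol for $R$ with risk $\delta\le\delta_0$ needs $N\ge\Gamma/(20\,\delta)$ copies of $P/s$.*

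*Proof.* Assume $\delta\le1/20$. We convert the protocol into an incoherent protocol that prepares $\phi$.

First apply (F4) with $\gamma=1/(4ms)$. This uses $N_0=O(\Gamma\ln(1/\delta))$ additional copies. Let $\hat P$ be a rank-$s$ projector whose range contains the support of the estimate, and put $x=\psi_{\hat P}^{\otimes m}$.

With probability at least $1-\delta$, monotonicity of fidelity gives $\operatorname{Tr}(\hat PP)/s\ge1-\gamma$. The principal angles $\alpha_i$ between the two ranges then satisfy $\sum_i\sin^2\alpha_i\le s\gamma$, and so

$$
f:=|\langle x|\phi\rangle|^2=\prod_i\cos^{2m}\alpha_i\ge1-ms\gamma=\frac34.
$$

Condition on such an $x$.

Next run the measurement of the reflection protocol on $N$ fresh copies. From its outcome $z$, compute $\sigma_z=\mathcal N_z(|x\rangle\langle x|)$, and prepare a top eigenvector $v$ of $|x\rangle\langle x|+\sigma_z$.

Write this matrix as $H_0+E$, where $H_0=|x\rangle\langle x|+R|x\rangle\langle x|R$. The vector $\phi$ is an eigenvector of $H_0$ with eigenvalue $2f\ge3/2$. All other eigenvalues are at most $2(1-f)\le1/2$. Put $\xi^2=1-|\langle v|\phi\rangle|^2$. The spectral gap and the maximality of $v$ give

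$$
\xi^2\le\langle\phi|H_0|\phi\rangle-\langle v|H_0|v\rangle\le\operatorname{Tr}\big[E\,(|v\rangle\langle v|-|\phi\rangle\langle\phi|)\big]\le2\|E\|_\infty\,\xi.
$$

The operator $E=\sigma_z-R|x\rangle\langle x|R$ is traceless, so $2\|E\|_\infty\le\|E\|_1$. By the Fuchs–van de Graaf inequality,

$$
\xi^2\le\|E\|_1^2\le4\big(1-\langle Rx|\sigma_z|Rx\rangle\big).
$$

The right-hand side has expectation at most $4\delta$ over $z$.

We have thus prepared $\phi$ incoherently from $N+N_0$ copies, with risk at most $5\delta\le1/4$. Theorem S3.2 gives $N+N_0\ge\Gamma/(10\,\delta)$. For a small enough universal $\delta_0$, we have $N_0\le\Gamma/(20\,\delta)$, and the claim follows. ∎

*Proof of Theorem 1(c).* Take $s$ and $m_0$ from Eq. (S9), and put $k=\lceil8/\varepsilon\rceil$. The hypothesis on $n$ gives $k\le9/\varepsilon\le\sqrt n/12\le m_0$. Choose

$$
m=\lfloor m_0/k\rfloor\ge\frac{\varepsilon n}{216\,s}.
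$$

By Section S3 C, $n$ inputs yield $k$ exact copies of $\phi$, except with probability at most $e^{-\sqrt n/4}\le\varepsilon/2$. Apply $I-2\Pi_{\rm sym}$ to these $k$ registers and the data register, where $\Pi_{\rm sym}$ projects onto their symmetric subspace. Then discard the $k$ registers.

For an input $x$, possibly entangled with a reference, let $x_\perp=(I-|\phi\rangle\langle\phi|)x$. Then

$$
(I-2\Pi_{\rm sym})(\phi^{\otimes k}\otimes x)=\phi^{\otimes k}\otimes Rx-2\,\Pi_{\rm sym}(\phi^{\otimes k}\otimes x_\perp).
$$

The last term has squared norm $4\|x_\perp\|^2/(k+1)\le\varepsilon/2$. The coherent risk is therefore at most $\varepsilon$.

Finally, $\Gamma\ge\varepsilon\,nsd/432\ge\varepsilon\,dn\kappa/3456$, so Theorem S4.1 gives the stated incoherent lower bound. ∎
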